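# Logarithmic Regret for Smoothed Piecewise Affine Prediction with a Least-Squares Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise affine maps model systems that switch among several linear regimes. Their discontinuities make online prediction impossible in the worst case, but a little noise in the covariates restores learnability. In this smoothed setting, a learner with unlimited computation has regret logarithmic in the horizon $T$. For noisy responses, learners limited to polynomially many calls to an optimization oracle have so far had regret bounds polynomial in both $T$ and the inverse smoothness $1/\sigma$. We close this gap. For maps with $K$ pieces in $d$ dimensions, we give an algorithm that runs in polynomial time given a least-squares oracle and has regret $\mathrm{poly}(K,d)\cdot\log(T/\sigma)$. The dependence on $T$ and $\sigma$ is optimal. The responses may be adversarial, and the pieces need not be separated or identifiable.

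## 1 Introduction

Many systems are linear until something switches. A robot's foot strikes the ground, a valve closes, or an actuator saturates, and a different linear law takes over. *Piecewise affine* (PWA) maps describe such systems by dividing the input space into polyhedra and using one affine map on each. Predicting their behavior online requires learning the partition and the maps together, without being told which piece produced any observation.

Even a threshold on the line cannot be learned online against a worst-case adversary, who can place every point where the learner is still unsure. That strategy requires infinite precision, and it fails once the covariates are slightly noisy. The learner can then discretize the class and run exponential weights, with logarithmic regret for the squared loss.

Unfortunately, the discretization is exponentially large. Since fitting a PWA map is a hard nonconvex problem even offline, the usual goal is *oracle efficiency*: the learner may call an offline least-squares solver, and must otherwise run in polynomial time. The known oracle-efficient guarantees are exponentially worse than those of exponential weights. Is this loss a real cost of working through an offline solver, or can it be avoided?

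### 1.1 Our Results

We study online regression with squared loss against the best PWA map with $K$ pieces on $\mathbb R^d$. The covariates are *$\sigma$-smooth*: given the earlier ones, each is unlikely to land very near any fixed hyperplane. The responses are bounded but otherwise arbitrary. Section 2 gives the definitions.

1. We give an oracle-efficient algorithm (Theorem 4.1) whose regret, with probability $1-\delta$, is
$$O\Big(K^6d^3\log\frac{KdT}{\sigma\delta}\Big).$$
2. The same bound holds for one-step prediction in PWA dynamical systems with Gaussian noise, under arbitrary feedback control, for as long as the trajectory stays bounded (Corollary 4.1).
3. Every learner, efficient or not, has expected regret $\Omega(\min\{T,\log(T/\sigma)\})$ on some instance with two pieces in one dimension (Theorem 5.1).

Thus oracle efficiency costs nothing in the dependence on $T$ and $\sigma$. We do not claim that the powers of $K$ and $d$ are optimal, and the running time is a large polynomial. Our oracle fits $K$ pieces, but we call it with five extra input coordinates, at least $K$ output coordinates, and synthetic examples alongside the real ones.

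### 1.2 Related Work

The closest work is that of Block, Simchowitz and Tedrake (2023), who introduced this problem. Their algorithm has regret $T^{35/36}$ times a polynomial in $1/\sigma$ and the other parameters. They assume that the responses follow a PWA map up to subgaussian noise and small corruptions, and that the coefficient matrices of different pieces are separated. They call their oracle only on observed data, and less often than we do. Block, Rakhlin and Simchowitz (2023) handle general piecewise continuous losses by perturbing the oracle's objective, again with regret polynomial in $T$ and $1/\sigma$. Block and Simchowitz (2022) introduced the smoothness notion we use, and obtained logarithmic mistake bounds for noiseless, realizable problems.

For general classes, smoothness usually means a bounded density with respect to a base measure (Haghtalab, Roughgarden and Shetty, 2021). The oracle-efficient bounds in that model grow at least as $\sqrt T$ and polynomially in the density bound (Block et al., 2022; Haghtalab et al., 2022; Voitovych et al., 2026). For small Gaussian perturbations, the density bound is exponential in $d$.

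Our algorithm follows the perturbed leader (Kalai and Vempala, 2005), and we analyze it with the potential of Abernethy et al. (2014). Perturbing each value of each coordinate independently appears in Papandreou and Yuille (2011). Implementing perturbations with synthetic examples follows Syrgkanis, Krishnamurthy and Schapire (2016) and Dudík et al. (2020). Condition 1 is a version of the conditional margin condition of Kannan et al. (2018). We verify it with a shift argument like the one Neel, Roth and Wu (2019) use for privacy; related stability properties give small-loss bounds in Wang et al. (2022). We enumerate near-optimal solutions by the method of Lawler (1972). The new steps are a variance inequality derived from margins, which yields the fast rate, and an encoding of the perturbations as a PWA least-squares problem.

## 2 Model and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_k$ for the standard basis vectors, and $\bar x=(x,1)$. For an affine function $\phi$, the norms $\|\phi\|_1$ and $\|\phi\|_\infty$ refer to its coefficient vector, including the intercept.

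Fix $K\ge2$. A *rule* on $\mathbb R^d$ is a map $g(x)=\arg\max_{i\in[K]}w_i\cdot\bar x$, with ties going to the smallest index. We call $w_i\cdot\bar x$ the *score* of label $i$. The class $\mathcal F_d$ consists of all maps
$$f(x)=\Theta_{g(x)}\bar x,\qquad \Theta_1,\dots,\Theta_K\in\mathbb R^{m\times(d+1)},\quad\|\Theta_i\|_F\le1,$$
where $g$ is a rule. By padding the responses with zeros, we assume $m\ge K$.

In round $t$, the adversary draws a pair $(x_t,y_t)$ with $\|x_t\|\le1$ and $\|y_t\|\le Y$. The pair may depend on everything that happened in earlier rounds, but not on the learner's fresh randomness. The learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. Its regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\|y_t-\hat y_t\|^2-\min_{f\in\mathcal F_d}\sum_{t=1}^T\|y_t-f(x_t)\|^2 .$$
Any prediction $\Theta\bar x_t$ with $\|\Theta\|_F\le1$ has loss at most $G:=(Y+2)^2$. Other bounds on the covariates and coefficients reduce to these by rescaling.

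**The oracle.** Given a finite list of examples in $\mathbb R^{d+5}\times\mathbb R^m$, the oracle returns the parameters of a map in $\mathcal F_{d+5}$ whose total squared error is within $1$ of the minimum. Outside the oracle, we count real arithmetic and sampling at unit cost.

### 2.1 Smooth Adversaries

**Definition 1.** The adversary is *$\sigma$-smooth*, for $\sigma\in(0,1]$, if for every $t$, unit vector $u$, $c\in\mathbb R$ and $\gamma>0$,
$$\mathbb P\big[\,|u\cdot x_t-c|\le\gamma \;\big|\; x_1,\dots,x_{t-1}\big]\le\gamma/\sigma .$$

We condition only on earlier covariates. This matters in dynamical systems, where $y_{t-1}$ is part of $x_t$.

### 2.2 Proof Approach and Key Conditions

We will describe a partition by a *code* $b$ in a set $\mathcal B\subseteq\mathcal V^n$, where $\mathcal V$ is an alphabet of polynomial size. Each code gives an expert that runs linear regression within its own cells. The difficulty is to aggregate exponentially many such experts.

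A *table* is a function $Z:[n]\times\mathcal V\to\mathbb R$, and we write $Z(b)=\sum_{r=1}^nZ(r,b_r)$. Given cumulative losses $L:\mathcal B\to\mathbb R$ and a random table $Z$, define
$$S(b)=L(b)-Z(b),\qquad \mathrm{gap}(b)=\min_{b'\in\mathcal B\setminus\{b\}}S(b')-S(b).$$
The *leader* is the minimizer of $S$. Our tables have mean zero and a joint density. Hence the leader is almost surely unique, and $\mathrm{gap}(b)$ has no atoms in $\mathbb R$.

The first condition says that a code that leads probably leads by a margin, however rarely it leads.

**Condition 1 (Conditional Margins).** A random table has *$\kappa$-margins* if for all $L$, $b\in\mathcal B$, $u\in\mathbb R$ and $\Delta\ge0$,
$$\mathbb P[\mathrm{gap}(b)\ge u+\Delta]\ge e^{-\kappa\Delta}\,\mathbb P[\mathrm{gap}(b)\ge u].$$

The second condition describes what we need from the oracle. A *box* is a product set $\mathcal P_1\times\dots\times\mathcal P_n\subseteq\mathcal V^n$.

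**Condition 2 (Approximate Search).** A procedure is a *$D$-search* for $L$ if, given any table $U$ and box $\mathcal P$, it either reports correctly that $\mathcal B\cap\mathcal P$ is empty, or returns a code in $\mathcal B\cap\mathcal P$ that minimizes $L(b)+U(b)$ over this set up to additive error $D$.

**Complications: the oracle minimizes the wrong loss.** The oracle measures how well a partition fits in hindsight, whereas $L$ is the loss its expert suffered online. So $D$ will be logarithmic in $T$, an error we cannot afford in every round. Margins resolve this as well. They imply that few codes come close to the leader, so we can list those codes and select the leader exactly.

## 3 Finite Expert Setting

In this section $\mathcal B\subseteq\mathcal V^n$ is any nonempty set. In round $t$, expert $b$ predicts $\mu_t(b)$, a function of $x_t$ and the earlier examples, and suffers loss $\ell_t(b)=\|y_t-\mu_t(b)\|^2\le G$. Let $L_t=\sum_{s\le t}\ell_s$.

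> **Algorithm 1 (Two Leaders).** For $t=1,\dots,T$:
> 1. Draw two fresh, independent copies of the random table $Z$.
> 2. Find their leaders $b_t^1,b_t^2$ with respect to $L_{t-1}$.
> 3. Predict $\hat y_t=\frac12\big(\mu_t(b_t^1)+\mu_t(b_t^2)\big)$.

### 3.1 Regret framework for perturbed leaders

Define the potential $\Phi(L)=\mathbb E_Z\min_{b\in\mathcal B}\{L(b)-Z(b)\}$. We first show that it grows by the leader's expected loss, less a small multiple of the variance of that loss.

**Lemma 3.1.** *Suppose $Z$ has $\kappa$-margins with $2\kappa G\le1$. Let $p$ be the distribution of the leader with respect to $L$. For every $\ell:\mathcal B\to[0,G]$,*
$$\Phi(L+\ell)-\Phi(L)\ge\mathbb E_p[\ell]-3\kappa\,\mathrm{Var}_p(\ell).$$

*Proof.* Adding a constant to $\ell$ changes both sides equally, so we may assume $\mathbb E_p[\ell]=0$ and $|\ell|\le G$. Let $a$ minimize $S$ and let $a'$ minimize $S+\ell$. Then
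$$\min(S+\ell)=\min S+\ell(a)-R,\qquad R:=\ell(a)-\ell(a')-\big(S(a')-S(a)\big).$$
It therefore suffices to bound $\mathbb E[R]$. If $a'=a$, then $R=0$. Otherwise $S(a')-S(a)=|\mathrm{gap}(a')|\ge|\mathrm{gap}(a)|$, so this difference is at least the average of the two absolute gaps. In both cases,
$$R\le\sum_{b\in\mathcal B}\Big(|\ell(b)|-\tfrac12|\mathrm{gap}(b)|\Big)_+ .$$
We have $\mathbb P[\mathrm{gap}(b)\ge0]=p(b)$. For $v\ge0$, Condition 1 with $\Delta=v$ and $u\in\{-v,0\}$ gives
$$\mathbb P\big[|\mathrm{gap}(b)|\le v\big]\le p(b)\,(e^{\kappa v}-e^{-\kappa v}).$$
So the expectation of the term for $b$ is
$$\int_0^{|\ell(b)|}\mathbb P\big[|\mathrm{gap}(b)|\le2v\big]\,dv\le p(b)\,\frac{\cosh(2\kappa\ell(b))-1}{\kappa}\le3\kappa\,p(b)\,\ell(b)^2,$$
using $\cosh z-1\le\frac34z^2$ for $|z|\le1$. Summing over $b$ completes the proof. ∎

Averaging two leaders saves enough squared loss to pay for the variance term.

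**Theorem 3.1.** *Suppose $Z$ has $\kappa$-margins with $\kappa\le1/(48G)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\|y_t-\hat y_t\|^2\le\min_{b\in\mathcal B}L_T(b)+\mathbb E\max_{b\in\mathcal B}Z(b)+8G\ln\frac1\delta .$$
*This holds even if $(x_t,y_t)$ depends on the tables of all earlier rounds.*

*Proof.* Condition on the earlier rounds and on $(x_t,y_t)$. Let $p_t$ be the distribution of the leader, and set
$$\bar\mu_t=\mathbb E_{p_t}[\mu_t(b)],\qquad V_t=\mathbb E_{p_t}\|\mu_t(b)-\bar\mu_t\|^2,\qquad \bar\ell_t=\|y_t-\bar\mu_t\|^2 .$$
Then $\mathbb E_{p_t}[\ell_t]=\bar\ell_t+V_t$, while $\mathbb E\|y_t-\hat y_t\|^2=\bar\ell_t+V_t/2$.

The loss is $2\sqrt G$-Lipschitz on the convex hull of the experts' predictions, so $\mathrm{Var}_{p_t}(\ell_t)\le4GV_t$. By Lemma 3.1,
$$\Phi(L_t)-\Phi(L_{t-1})\ge\bar\ell_t+(1-12\kappa G)V_t\ge\bar\ell_t+\tfrac34V_t .$$
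Since $Z$ has mean zero, $\Phi(L_T)\le\min_bL_T(b)$. Also $\Phi(0)=-\mathbb E\max_bZ(b)$. Thus, for every realization of the data,
$$\sum_t\big(\bar\ell_t+\tfrac34V_t\big)\le\min_bL_T(b)+\mathbb E\max_bZ(b).\tag{1}$$

Let $X_t=\|y_t-\hat y_t\|^2-\bar\ell_t-V_t/2$. Under the same conditioning, $X_t$ has mean zero, $|X_t|\le G$, and variance at most $4G\cdot V_t/2$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\exp\Big(\frac{X_t}{8G}\Big)\le\exp\Big(\frac{V_t}{32G}\Big).$$
Hence $\exp\big(\sum_{s\le t}(X_s-V_s/4)/(8G)\big)$ is a supermartingale. By Markov's inequality, $\sum_t(X_t-V_t/4)\le8G\ln(1/\delta)$ with probability at least $1-\delta$. Adding this to (1) gives the claim. ∎

### 3.2 Finding the exact leader

**Lemma 3.2.** *Let $N$ be the number of codes with $S(b)\le\min S+2D$. Given a $D$-search for $L$, the leader can be found with at most $1+nN$ searches and as many evaluations of $L$. If $Z$ has $\kappa$-margins, then $\mathbb E[N]\le e^{2\kappa D}$.*

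*Proof.* All searches use $U=-Z$. We process boxes recursively, starting with $\mathcal V^n$. Let $b^0$ be the result of this first search.

To process a box $\mathcal P$, search it. Discard it if it contains no code of $\mathcal B$, or if the returned code $b$ has $S(b)>S(b^0)+D$. Otherwise record $b$, split $\mathcal P\setminus\{b\}$ into $n$ disjoint boxes according to the first coordinate that differs from $b$, and process each. At the end, output the recorded code with the smallest $S$.

Every code in a discarded box has $S$-value greater than $S(b^0)$, so the leader is recorded. Each recorded code satisfies $S(b)\le S(b^0)+D\le\min S+2D$, is recorded once, and causes $n$ further searches. This bounds the number of searches. Finally,
$$\mathbb E[N]=\sum_b\mathbb P[\mathrm{gap}(b)\ge-2D]\le e^{2\kappa D}\sum_b\mathbb P[\mathrm{gap}(b)\ge0]=e^{2\kappa D}.\qquad∎$$

### 3.3 Laplace tables

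**Lemma 3.3.** *Let the entries of $Z$ be independent, with density proportional to $e^{-\kappa|z|/n}$. Then $Z$ has $\kappa$-margins, and $\mathbb E\max_bZ(b)\le n^2(1+\ln|\mathcal V|)/\kappa$.*

*Proof.* Fix $b$, and add $\Delta$ to the $n$ entries $Z(r,b_r)$. This lowers $S(b)$ by $n\Delta$ and every other $S(b')$ by at most $(n-1)\Delta$. The shift therefore maps the event $\{\mathrm{gap}(b)\ge u\}$ into $\{\mathrm{gap}(b)\ge u+\Delta\}$. It multiplies the density by at least $e^{-\kappa\Delta}$, which proves the first claim.

For the second, $\max_bZ(b)\le\sum_r\max_v|Z(r,v)|$. Each $|Z(r,v)|$ is exponential with mean $n/\kappa$, so each of the $n$ maxima has mean at most $(n/\kappa)(1+\ln|\mathcal V|)$. ∎

**Remark 1.** The alphabet size enters only through its logarithm. We can thus discretize very finely at little cost in regret.

## 4 Piecewise Affine Setting

We now construct codes and experts for the PWA problem. Throughout this section, fix $\delta\in(0,1)$ and set
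$$n=\binom K2(d+1),\qquad Q=\Big\lceil\frac{11K^2dT}{\sigma\delta}\Big\rceil,\qquad\varepsilon=Q^{-2},\qquad\mathcal V=\varepsilon\mathbb Z\cap\Big[-\frac{4K^2}\varepsilon,\frac{4K^2}\varepsilon\Big].$$
Note that $|\mathcal V|=8K^2Q^4+1\le Q^5$ and $11d\varepsilon\le\frac12$.

**Theorem 4.1.** *For every $\alpha\in(0,1]$ there is an algorithm such that, against any $\sigma$-smooth adversary, the following hold with probability at least $1-\delta$:*

1. $\mathrm{Regret}(T)\le300\,\alpha^{-1}Gn^3\ln Q$.
2. *The algorithm makes at most $16nT(1+T)^\alpha/\delta$ oracle calls.*
3. *The size of each call, and the remaining running time, are polynomial in $T,K,d,m,G,1/\sigma,1/\delta$ and $1/\alpha$.*

The proof appears in Section 4.4. We first show that codes approximate all partitions, then that each expert nearly matches the best fit on its partition, and finally that the oracle gives an approximate search.

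### 4.1 Codes and smoothness

We want to read off the boundary between labels $i$ and $j$ from the labels of a fixed set of points. In $\mathbb R^d$, other cells may hide that boundary. The five extra coordinates provide a place where only $i$ and $j$ compete.

For $i\le j$, expand $(z-i)^2(z-j)^2=i^2j^2+\sum_{h=1}^4c_hz^h$, and let $s_{ij}=(-c_1,-c_2,-c_3,-c_4,1)\in\mathbb R^5$. Then
$$(l,l^2,l^3,l^4,0)\cdot s_{ij}=i^2j^2-(l-i)^2(l-j)^2,\tag{2}$$
which is maximized exactly at $l\in\{i,j\}$.

The *anchors* are the points $a_i=(0,s_{ii})\in\mathbb R^{d+5}$. We index the $n$ coordinates of a code by triples $r=(i,j,k)$ with $i<j$ and $0\le k\le d$. Each triple has a line in $\mathbb R^{d+5}$:
$$q_{ij0}(v)=(ve_1,\,s_{ij}),\qquad q_{ij1}(v)=(ve_1,\,2s_{ij}),\qquad q_{ijk}(v)=(ve_1+e_k,\,s_{ij})\quad(k\ge2).$$
The *probes* are the points $q_r(v)$ with $v\in\mathcal V\cup\{\min\mathcal V-\varepsilon\}$.

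**Definition 2.** A rule $g$ on $\mathbb R^{d+5}$ is *anchored* if $g(a_i)=i$ for all $i$. It *spells* $b\in\mathcal V^n$ if it is anchored and gives each probe $q_{ijk}(v)$ the label $i$ when $v<b_{ijk}$ and the label $j$ when $v\ge b_{ijk}$. Let $\mathcal B$ be the set of codes spelled by some rule.

A code determines affine functions on $\mathbb R^d$, one for each pair $i<j$:
$$\phi^b_{ij}(x)=x_1+\sum_{k=2}^d(b_{ij0}-b_{ijk})\,x_k+(b_{ij1}-2b_{ij0}).$$
Here $x_k$ denotes the $k$th coordinate of $x$. Note that $\|\phi^b_{ij}\|_\infty\ge1$. Say that $j$ beats $i$ at $x$ if $\phi_{ij}^b(x)>0$, and that $i$ beats $j$ otherwise. Let $g_b(x)$ be the label that beats all others, or $1$ if there is none.

A point $x$ of the unit ball is *borderline* for $b$ if $|\phi^b_{ij}(x)|\le11d\varepsilon\|\phi^b_{ij}\|_\infty$ for some $i<j$. The other points of the unit ball are *clear* for $b$.

**Lemma 4.1.** *Suppose $g$ spells $b$. For $i<j$, let $\psi$ be the score of $j$ minus the score of $i$. Then the coefficient $\psi_1$ of the first coordinate is positive, and*
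$$\big\|\psi(\cdot,0)/\psi_1-\phi^b_{ij}\big\|_1\le3d\varepsilon .$$
*Consequently, $g(x,0)=g_b(x)$ whenever $x$ is clear for $b$.*

*Proof.* On the line $q_{ijk}$, the function $\psi$ is nonpositive at $b_{ijk}-\varepsilon$ and positive at $b_{ijk}$. So its slope $\psi_1$ is positive, and its zero $\tau_k$ is within $\varepsilon$ of $b_{ijk}$. Write $\psi(x,\lambda s_{ij})=\psi_0+\sum_{k=1}^d\psi_kx_k+\lambda\psi_*$. Then
$$\tau_0=-\frac{\psi_0+\psi_*}{\psi_1},\qquad\tau_1=-\frac{\psi_0+2\psi_*}{\psi_1},\qquad\tau_k=-\frac{\psi_0+\psi_*+\psi_k}{\psi_1}\quad(k\ge2).$$
Thus $\psi_k/\psi_1=\tau_0-\tau_k$ for $k\ge2$, and $\psi_0/\psi_1=\tau_1-2\tau_0$. The total error in the coefficients is at most $2(d-1)\varepsilon+3\varepsilon\le3d\varepsilon$. At a clear point, every pairwise score difference is therefore nonzero and has the sign of the corresponding $\phi^b_{ij}$. ∎

The next lemma shows that $\mathcal B$ covers all rules, including those whose scores have very different scales.

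**Lemma 4.2.** *For every rule $g$ on $\mathbb R^d$ there is a code $b\in\mathcal B$ such that, up to a permutation of the labels, $g(x)=g_b(x)$ at every $x$ that is clear for $b$. In particular, $\mathcal B$ is nonempty.*

*Proof.* We may assume the vectors $w_i$ defining $g$ are distinct, since lowering the intercept of a duplicate with the larger index does not change $g$.

*Step 1: tilt the boundaries.* Draw $\xi$ uniformly from $[-\varepsilon,\varepsilon]^{d+1}$, and set $w_i'=w_i+(w_i\cdot\xi)e_1$. For a pair $i\ne j$, write $\phi=w_j-w_i$ and $\phi'=w'_j-w'_i$. Then
$$\|\phi'-\phi\|_1=|\phi\cdot\xi|\le2d\varepsilon\|\phi\|_\infty,\qquad\text{so}\qquad\tfrac12\|\phi\|_\infty\le\|\phi'\|_\infty\le\tfrac32\|\phi\|_\infty.\tag{3}$$
Condition on all coordinates of $\xi$ except one at which $\phi$ is largest in absolute value. Then $\phi'_1$ is uniform on an interval of length $2\varepsilon\|\phi\|_\infty$, so $|\phi_1'|<\varepsilon\|\phi\|_\infty/K^2$ has probability at most $1/K^2$. By a union bound, we can fix $\xi$ so that this happens for no pair. Rename the labels so that the first coordinate of $w_i'$ increases with $i$. For $i<j$, we then have $\phi_1'>0$, and $\chi:=\phi'/\phi'_1$ satisfies $\|\chi\|_\infty\le3K^2/(2\varepsilon)$.

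*Step 2: lift the rule.* Give label $l$ the score $w'_l\cdot\bar x+C\,(l,l^2,l^3,l^4,0)\cdot s$ at $(x,s)\in\mathbb R^{d+5}$. By (2), for $C$ large enough this rule is anchored, and every probe of the pair $(i,j)$ gets label $i$ or $j$. On those probes the added terms for $i$ and $j$ are equal, so the sign of $\chi$ decides the label. The zero of $\chi$ along each line has absolute value at most $2\|\chi\|_\infty\le3K^2/\varepsilon$. Hence the lifted rule spells some $b\in\mathcal B$.

*Step 3: compare.* Lemma 4.1 gives $\|\chi-\phi^b_{ij}\|_1\le3d\varepsilon$, and so $\|\chi\|_\infty\le2\|\phi^b_{ij}\|_\infty$. Together with (3), for $\|x\|\le1$,
$$\Big|\frac{\phi\cdot\bar x}{\phi'_1}-\phi^b_{ij}(x)\Big|\le4d\varepsilon\|\chi\|_\infty+3d\varepsilon\le11d\varepsilon\|\phi^b_{ij}\|_\infty .$$
At a clear point, $\phi\cdot\bar x$ is thus nonzero and has the sign of $\phi^b_{ij}(x)$, for every pair. ∎

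Call the covariate sequence *regular* if, for each code, at most $5n$ of the $T$ covariates are borderline. The next lemma is our only use of smoothness.

**Lemma 4.3.** *Against a $\sigma$-smooth adversary, the covariates are regular with probability at least $1-\delta/4$.*

*Proof.* Fix $\phi=\phi^b_{ij}$. If $\|\nabla\phi\|<\|\phi\|_\infty/2$, then the intercept has absolute value $\|\phi\|_\infty$, and $|\phi|>\|\phi\|_\infty/2$ on the unit ball. This pair then makes no point borderline. Otherwise, Definition 1 shows that $|\phi(x_t)|\le11d\varepsilon\|\phi\|_\infty$ has conditional probability at most $22d\varepsilon/\sigma$.

Summing over pairs, $x_t$ is borderline for $b$ with conditional probability at most $11K^2d\varepsilon/\sigma\le1/(TQ)$. Take a union bound over codes and over sets of $5n+1$ rounds. The failure probability is at most
$$Q^{5n}\cdot T^{5n+1}\cdot(TQ)^{-(5n+1)}=1/Q\le\delta/4.\qquad∎$$

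### 4.2 The experts

In round $t$, expert $b$ sets $i=g_b(x_t)$ and solves
$$\min_{\|\Theta\|_F\le1}\ \|\Theta\|_F^2+\sum_{s<t:\ g_b(x_s)=i}\|y_s-\Theta\bar x_s\|^2 .$$
It runs projected gradient descent from $0$ to obtain a feasible $\Theta$ within Frobenius distance $1/(2T)$ of the minimizer, and predicts $\mu_t(b)=\Theta\bar x_t$. The condition number is at most $1+2T$, so $L_t(b)$ can be evaluated in polynomial time for any given $b$.

Define the best fit on the partition of $b$ by
$$E_t(b)=\min_{\|\Theta_i\|_F\le1}\ \sum_{s\le t}\|y_s-\Theta_{g_b(x_s)}\bar x_s\|^2 .$$
We need a two-sided form of the standard analysis of online ridge regression (Azoury and Warmuth, 2001; Vovk, 2001). The proof is in Appendix A.

**Lemma 4.4.** *For all $b$ and $t\le T$, we have $-G\le L_t(b)-E_t(b)\le G+4nG\ln(1+T)$.*

### 4.3 The search condition

A least-squares oracle sees only predictions, while a table assigns costs to labels. The following lemma, also proved in Appendix A, converts label costs into examples. It uses the anchors to make each piece output its own label on the probes.

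**Lemma 4.5.** *Let each probe $q$ have a cost vector $c_q\in\mathbb R^K$. With one oracle call, we can find an anchored rule $g$ and matrices with $\|\Theta_i\|_F\le1$ that minimize*
$$\sum_{s\le t}\|y_s-\Theta_{g(x_s,0)}\bar x_s\|^2+\sum_qc_q(g(q))\tag{4}$$
*over all such choices, up to additive error $3$. The size of the call is polynomial in $Q$, $m$, $G$ and $\max_q\|c_q\|$.*

**Lemma 4.6.** *Let $D=24nG\ln(1+T)$. If the covariates are regular, then for every $t\le T$, one oracle call implements a $D$-search for $L_t$. Its size is polynomial in $Q$, $m$, $G$ and $\|U\|_1:=\sum_{r,v}|U(r,v)|$.*

*Proof.* For $b\in\mathcal B$, let $\hat E_t(b)\in[0,TG]$ be the minimum of the first sum in (4) over the matrices and over rules that spell $b$. We first show how to minimize $\hat E_t+U$ up to error $3$, whether or not the covariates are regular.

*The full box.* Consider the line $r=(i,j,k)$. Call a label *forbidden* at a probe if it lies outside $\{i,j\}$, if it is $j$ at the lowest probe, or if it is $i$ at the highest probe. Give forbidden labels the cost $TG+4\|U\|_1+4$. Where they are not forbidden, label $i$ costs $0$, and label $j$ at $q_r(v)$ costs $U(r,v)-U(r,v+\varepsilon)$. Here $U(r,\max\mathcal V+\varepsilon):=0$.

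If $g$ spells $b$, the costs telescope to $U(b)$. Since $\mathcal B$ is nonempty, the minimum of (4) is at most $TG+\|U\|_1$. The costs of permitted labels have total absolute value at most $2\|U\|_1$. A rule using a forbidden label therefore has value at least $TG+2\|U\|_1+4$, and Lemma 4.5 does not return it.

Along each line, the returned rule thus uses only $i$ and $j$, starts with $i$, and ends with $j$. The sign of an affine function decides between these labels, so the rule switches exactly once. It therefore spells a code, and this code minimizes $\hat E_t+U$ up to error $3$.

*Other boxes.* Add $TG+2\|U\|_1+4$ to each entry $U(r,v)$ with $v\notin\mathcal P_r$, and apply the above to the new table. If $\mathcal B\cap\mathcal P$ is nonempty, the returned code lies in it. If the returned code is outside $\mathcal P$, report that the intersection is empty.

*Comparison with $L_t$.* By Lemma 4.1 and regularity, $|\hat E_t(b)-E_t(b)|\le5nG$. By Lemma 4.4, all the values $L_t(b)-\hat E_t(b)$ then lie in one interval of length $2G+10nG+4nG\ln(1+T)$. Since $n\ge2$ and $G\ge4$, this length plus $3$ is at most $D$. ∎

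### 4.4 General result

*Proof of Theorem 4.1.* Set $\kappa=\alpha/(48nG)$, so that $e^{2\kappa D}=(1+T)^\alpha$. Run Algorithm 1 with the experts of Section 4.2 and the tables of Lemma 3.3. Compute the leaders by the procedure of Lemma 3.2, using the search of Lemma 4.6. This procedure always terminates, because it records each code at most once.

Each of the following events has probability at least $1-\delta/4$.

- The covariates are regular (Lemma 4.3).
- The predictions formed from the true leaders of the drawn tables satisfy Theorem 3.1 with failure probability $\delta/4$.
- The counts $N$ of Lemma 3.2, summed over all $2T$ tables, total at most $8T(1+T)^\alpha/\delta$ (Markov's inequality).
- Every table entry has absolute value at most $(n/\kappa)\ln(8Tn|\mathcal V|/\delta)$ (a union bound).

Assume all four. By regularity, the computed leaders are the true leaders. Claim 2 follows from $1+nN\le2nN$, and Claim 3 follows from Lemma 4.6 and the bound on the entries.

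For Claim 1, fix any $f\in\mathcal F_d$. By Lemma 4.2 and regularity, there is a code $b\in\mathcal B$ for which $E_T(b)$ exceeds the loss of $f$ by at most $5nG$. By Lemma 4.4, $L_T(b)$ exceeds the loss of $f$ by at most $D$. Theorem 3.1 and Lemma 3.3 now give
$$\mathrm{Regret}(T)\le24nG\ln(1+T)+\frac{48Gn^3(1+5\ln Q)}{\alpha}+8G\ln\frac4\delta\le\frac{300\,Gn^3\ln Q}{\alpha},$$
using $n\ge2$ and $Q\ge\max\{44,\,1+T,\,4/\delta\}$. ∎

**Remark 2.** Any constant $\alpha$ gives the optimal dependence on $T$ and $\sigma$. For $T\ge2$, the choice $\alpha=1/\ln(1+T)$ reduces the number of calls to $O(nT/\delta)$ and costs one more logarithmic factor in the regret.

**Remark 3.** If the norm bounds on $(x_t,y_t)$ can fail, the theorem still holds for the rounds before the first failure. Whether round $t$ counts is independent of its tables. We may therefore give the remaining rounds zero loss in Theorem 3.1 and omit them from the count in Lemma 4.3.

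### 4.5 Dynamical systems with Gaussian noise

Consider a system with state $z_t$ and input $u_t$, where $x_t=(z_t,u_t)\in\mathbb R^d$ and
$$z_{t+1}=f^\star(x_t)+\eta_t,\qquad u_t=u^0_t+\xi_t,\qquad z_1=z_0+\eta_0 .$$
Here $f^\star\in\mathcal F_d$, the point $z_0$ is fixed, and $\eta_t,\xi_t$ are fresh $\mathcal N(0,\nu^2I)$ vectors with $0<\nu\le1$. The nominal input $u_t^0$ has norm at most $1$ and may depend arbitrarily on the past, including $z_t$.

**Corollary 4.1.** *Let $T'\le T$ be the number of rounds before $\|x_t\|$ or $\|z_{t+1}\|$ first exceeds $1$. There is an oracle-efficient predictor that, with probability at least $1-\delta$, satisfies*
$$\sum_{t\le T'}\|z_{t+1}-\hat z_{t+1}\|^2\le\sum_{t\le T'}\|\eta_t\|^2+O\Big(K^6d^3\log\frac{KdT}{\nu\delta}\Big).$$

*Proof.* By Theorem 4.1 and Remark 3, with $y_t=z_{t+1}$ and comparator $f^\star$, it suffices to verify smoothness with $\sigma=\nu^2/3$. Fix a unit vector $(\theta,\omega)$ and condition on everything before $\eta_{t-1}$ is drawn. We bound the density of $\theta\cdot z_t+\omega\cdot u_t$.

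If $\|\omega\|^2\ge\frac12$, the independent term $\omega\cdot\xi_t$ makes the density at most $1/(\sqrt\pi\nu)$. Otherwise $\theta\cdot z_t$ has density at most $1/(\sqrt\pi\nu)$, which also settles the case $\omega=0$. For $\omega\neq0$, let $\varphi$ be the density of $\omega\cdot\xi_t$. Whatever $u_t^0$ is, the conditional density of $\omega\cdot u_t$ is at most
$$H(s)=\sup_{|s'|\le\|\omega\|}\varphi(s-s'),\qquad\text{and}\qquad\int H=1+\frac{2}{\sqrt{2\pi}\,\nu}\le\frac2\nu .$$
The density of the sum at any $c$ is thus at most $\mathbb E\,H(c-\theta\cdot z_t)\le2/(\sqrt\pi\nu^2)$. In every case, an interval of length $2\gamma$ has probability at most $3\gamma/\nu^2$. ∎

## 5 Lower Bounds

Both logarithms are necessary even without computational constraints. The arguments are the standard ones for thresholds, and we include them for completeness.

**Theorem 5.1.** *Let $d=1$, $K=2$ and $Y=1$. For every learner there is a $\sigma$-smooth adversary that forces expected regret $\Omega(\min\{T,\ln(2T/\sigma)\})$.*

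*Proof.* We give two adversaries. Both produce scalar responses with $y_t=1$ if $x_t>\theta$ and $y_t=-1$ otherwise, for some $\theta$. The best map therefore has zero loss.

The first draws $\theta,x_1,x_2,\dots$ independently and uniformly from $[-1,1]$, and is $1$-smooth. Given the first $t-1$ examples, $\theta$ is uniform on the interval consistent with them. By exchangeability, $x_t$ lands in that interval with probability $2/(t+1)$. Its relative position $u$ in the interval is then uniform, and $y_t$ has conditional variance $4u(1-u)$, with mean $2/3$. The learner's expected loss is at least $\sum_t\frac4{3(t+1)}\ge\frac43\ln(1+T/2)$.

The second maintains an interval, initially $[-1,1]$. In each round $t\le\log_3(1/\sigma)$, it draws $x_t$ uniformly from the middle third and lets $y_t$ be a fair sign. It keeps the left third if $y_t=1$ and the right third otherwise. The middle third has length $2\cdot3^{-t}\ge2\sigma$, so the adversary is $\sigma$-smooth. Afterwards it fixes $\theta$ inside the remaining interval and draws covariates uniformly from $[-1,1]$. The learner's expected loss is at least $\min\{T,\lfloor\log_3(1/\sigma)\rfloor\}$.

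The larger of the two bounds has the stated order. ∎

## A Proofs for the Piecewise Affine Setting

**Proof of Lemma 4.4.** Replacing each approximate minimizer by the exact one changes that round's loss by at most $2\sqrt G\cdot\sqrt2/(2T)\le G/T$. It therefore suffices to prove $0\le L_t(b)-E_t(b)\le4nG\ln(1+T)$ for exact minimizers.

Fix a label, and number the examples assigned to it by $s=1,2,\dots$. Let $F_s$ be the regularized objective on the first $s$ of them. Let $\Theta^s$ be its constrained minimizer and $F^*_s$ its minimum value, so $F_0^*=0$. Define
$$r_s=y_s-\Theta^{s-1}\bar x_s,\qquad A_s=I+\sum_{s'\le s}\bar x_{s'}\bar x_{s'}^\top,\qquad h_s=\bar x_s^\top A_{s-1}^{-1}\bar x_s>0 .$$
Evaluating $F_s$ at $\Theta^{s-1}$ gives $F_s^*-F_{s-1}^*\le\|r_s\|^2$. Summing over examples and labels gives $E_t(b)\le L_t(b)$.

For the other direction, take any feasible $\Theta$ and put $\Delta=\Theta-\Theta^{s-1}$. First-order optimality and Cauchy–Schwarz give
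$$F_{s-1}(\Theta)-F^*_{s-1}\ge\mathrm{tr}(\Delta A_{s-1}\Delta^\top)\ge\|\Delta\bar x_s\|^2/h_s .$$
Hence
$$F_s^*-F_{s-1}^*\ge\min_v\Big\{\frac{\|v\|^2}{h_s}+\|r_s-v\|^2\Big\}=\frac{\|r_s\|^2}{1+h_s}\ge\|r_s\|^2-G\ln(1+h_s).$$
The terms $\ln(1+h_s)$ sum to the log-determinant of the final matrix $A_s$, which is at most $(d+1)\ln(1+T)$. The regularizer contributes at most $1$ per label. Since $K(d+1)\le2n$,
$$L_t(b)-E_t(b)\le K+GK(d+1)\ln(1+T)\le4nG\ln(1+T).\qquad∎$$

**Proof of Lemma 4.5.** Pad each $c_q$ with zeros to lie in $\mathbb R^m$, and set $o_q=-c_q/2$. Then $\|o_q-e_l\|^2=c_q(l)+1+\|o_q\|^2$. Up to a constant, (4) therefore equals
$$J(g,\Theta)=\sum_{s\le t}\|y_s-\Theta_{g(x_s,0)}\bar x_s\|^2+\sum_q\|o_q-e_{g(q)}\|^2 .$$
Let $J^*$ be its minimum over anchored rules and feasible matrices. Let $\rho$ be the ceiling of the largest value of $\|\bar q\|$ over all probes and anchors, and set
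$$C=\Big\lceil TG+2+\sum_q(1+\|o_q\|)^2\Big\rceil,\qquad A=12C^2,\qquad\Lambda=K\rho A .$$
Then $J^*+2\le C$ and $\rho/\Lambda\le1/(24C^2)$.

*The oracle call.* The last coordinate $\lambda_q$ of any probe or anchor $q$ is $1$ or $2$. Let $q'$ be $q$ with this coordinate multiplied by $\Lambda^2$. Use the following weighted examples.

| Input | Response | Weight |
|---|---|---|
| $(x_s,0)$, for $s\le t$ | $y_s$ | $1$ |
| $q'$, for each probe $q$ | $\lambda_q\Lambda\,o_q$ | $(\lambda_q\Lambda)^{-2}$ |
| $a_i'$, for $i\in[K]$ | $\Lambda e_i$ | $A^2\Lambda^{-2}$ |

Multiplying the weights by $4\Lambda^2$ makes them integers of polynomial size, which we implement by repeating examples. The oracle then minimizes the weighted loss up to error at most $1$.

Stretching a coordinate is a bijection on rules, so we regard the rule $g$ of a map $f\in\mathcal F_{d+5}$ as acting on the unstretched points. From the $l$th matrix of $f$, let $\Theta_l$ be the submatrix formed by the first $d$ columns and the intercept. Let $\beta_l$ be $\Lambda$ times column $d+5$. For probes and anchors, put $\tilde f(q)=f(q')/(\lambda_q\Lambda)$. The matrices have norm at most $1$, so
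$$\|\tilde f(q)-\beta_{g(q)}\|\le\rho/\Lambda.\tag{5}$$
The weighted loss of $f$ is
$$\sum_{s\le t}\|y_s-\Theta_{g(x_s,0)}\bar x_s\|^2+\sum_q\|o_q-\tilde f(q)\|^2+A^2\sum_i\|e_i-\tilde f(a_i)\|^2.\tag{6}$$
Suppose $\|\tilde f(q)-e_{g(q)}\|\le\zeta\le1$ at every probe. Then each term of the middle sum differs from its counterpart in $J$ by at most $2\zeta(1+\|o_q\|)+\zeta^2$, so the two sums differ by at most $3\zeta C$.

*The minimum of (6) is at most $J^*+1$.* Start from a minimizer of $J$. Multiply each $\Theta_l$ by $1-1/\Lambda$, set $\beta_l=e_l$, and set the other four extra columns to zero. The resulting matrices have squared norm at most $(1-1/\Lambda)^2+\Lambda^{-2}\le1$. Compared with $J^*$, the first sum grows by at most $2TG/\Lambda$. By (5), the second grows by at most $3C\rho/\Lambda$, and the third is at most $KA^2\rho^2/\Lambda^2=1/K$. These three quantities total at most $1$.

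*The oracle's answer nearly minimizes $J$.* Its weighted loss is at most $J^*+2\le C$. The last sum in (6), together with (5), gives
$$\|e_i-\beta_{g(a_i)}\|\le\frac{\sqrt C}A+\frac\rho\Lambda\le\frac1{8C}\qquad\text{for all }i .$$
So the $K$ anchors receive distinct labels.

Subtract $l$ times a small positive number from the intercept of score $l$. This makes all maxima strict on our finite set of points without changing any of their labels. We can then rename the labels so that $g$ is anchored. Now $\|\beta_l-e_l\|\le1/(8C)$ for every $l$, and (5) gives $\|\tilde f(q)-e_{g(q)}\|\le1/(6C)$ at every probe. Therefore $J(g,\Theta)$ exceeds (6) by at most $\frac12$, and $J(g,\Theta)\le J^*+3$. ∎
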